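\documentclass[10pt,a4paper]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\mb}[1]{\mathbf{#1}}
\DeclareMathOperator{\tr}{tr}
\def\CC{\mathbb{C}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\FF{\mathbb{F}}
\def\cH{\mathcal{H}}
\def\cO{\mathcal{O}}
\def\e{\epsilon}
\def\l{\lambda}
\def\DD{\boldsymbol{\Delta}}
\def\PP{\boldsymbol{\Pi}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{On the Spectrality of Transferable Graph Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph filter is a rule that assigns to each graph a linear operator on its signals. Spectral filters, which apply a fixed smooth function to the graph Laplacian, are known to be transferable: they are permutation equivariant, and they are linearly stable in operator norm, uniformly in the number of vertices. This paper proves the converse. Consider any filter, spatial or otherwise, that treats connected components separately, is equivariant, and is linearly stable on the real symmetric matrices $\DD$ of norm at most one. We show that there is a single function $g$ such that, on every graph, the filter differs from $g(\DD)$ by $O(\delta^{1/5})$ in operator norm, where $\delta$ is the largest Euclidean norm of a row of $\DD$. For normalized graphs of minimum degree $d$ the error is $O(d^{-1/10})$, whatever the size and the structure of the graph. If the filter also commutes with the splitting of vertices, then it is exactly spectral. No parametric form, differentiability or bounded receptive field is assumed. It follows that, up to the same error, every such filter is spatially localized and transfers between graphs of different sizes.
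\end{abstract}

\section{Introduction}

Graph convolutional networks (ConvNets) are often trained on some graphs and then applied to others. A filter in such a network is therefore a rule that produces a linear operator from any given graph. The rule is useful only if it has similar effects on similar graphs, a property called transferability. Levie, Isufi and Kutyniok \cite{LIK} made this precise by asking for two things. The filter should be equivariant to relabeling of the vertices. It should also be linearly stable: a perturbation of the Laplacian should change the filter by at most a proportional amount in operator norm. They proved that spectral filters $g(\DD)$ with sufficiently smooth $g$ have both properties, against the belief, common at the time, that only spatial methods transfer.

This result has been extended in several directions. Stability bounds for networks were given in \cite{GBR}, and \cite{KTD} related the error to the structure of the perturbation. Transferability between graphs of different sizes was proved for discretizations of a common space in \cite{LHBBK}, and for graphs that approximate a graphon in \cite{RCR,MLK}. The functions $g$ for which $g(\DD)$ is linearly stable are the operator Lipschitz functions, which have a large theory of their own \cite{AP}. Closest to our setting is the framework of \cite{LMDV}, where transferability of a general model is expressed as compatibility with the duplication of vertices together with continuity.

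These works show that particular constructions are transferable. They leave open the other half of the comparison between spectral and spatial methods: how much is lost by using only spectral filters? One would expect the loss to be great. A spectral filter is described by one function of one variable. A spatial filter may weigh each edge according to degrees, common neighbors, cycles or distances, and equivariant maps of graphs form a very rich class \cite{MBSL,KP}.

In this paper we show that on graphs of large degree almost nothing is lost. We take the definition of transferability from \cite{LIK}, and add only that the filter acts separately on separate connected components, as spectral filters and all locally computed filters do. We prove that every such filter has a frequency response $g$, and agrees with $g(\DD)$ up to an error that tends to zero with the influence of a single vertex (Theorem \ref{thm:main}). The bound does not depend on the number of vertices, and the graphs need not be dense, random or convergent. If the filter is also insensitive to the resolution of the graph, the error vanishes, and we obtain an axiomatic characterization of spectral filters (Theorem \ref{thm:exact}). To our knowledge, no converse of this kind was known.

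The proofs construct large auxiliary graphs that can be almost disconnected in many incompatible ways. They use three tools from other areas: the convex split lemma of quantum information theory \cite{ADJ}, maximum rank distance codes \cite{Del}, and the solution of the Kadison--Singer problem \cite{MSS}. We prove the cases of the first two that we need, and quote the third.

\section{Preliminaries}
\subsection{General graph filters}

Signals on a finite vertex set $V$ carry the Euclidean norm, and the norm of a matrix is its operator norm. We write $e_x$ for the standard basis vectors and $[k]=\{1,\ldots,k\}$. For a set of vertices $S$, we denote by $1_S$ its indicator vector, and by $\mb I_S$ the diagonal projection onto the signals supported in $S$.

As in \cite{LIK}, any self-adjoint shift operator may serve as a Laplacian. We fix the scale, and call a \emph{Laplacian} any real symmetric matrix $\DD\in\RR^{V\times V}$ with $\norm{\DD}\leq1$. Loops and weights of both signs are allowed. The main examples come from a graph with adjacency matrix $\mb W$ and degree matrix $\mb D$. They are the normalized adjacency matrix $\mb D^{-1/2}\mb W\mb D^{-1/2}$ and its negative, the translated normalized Laplacian used in ChebNets \cite{DBV}. The Laplacian with one vertex and a loop of weight $\l$ is denoted by $(\l)$.

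\begin{definition}
\label{def:filter}
A \emph{graph filter} $F$ assigns to every Laplacian $\DD\in\RR^{V\times V}$, on every finite set $V$, a matrix $F(\DD)\in\CC^{V\times V}$. The filter is called
\begin{enumerate}
\item \emph{componentwise}, if $F(\DD\oplus\DD')=F(\DD)\oplus F(\DD')$ for Laplacians on disjoint vertex sets;
\item \emph{equivariant}, if $F(\boldsymbol\Gamma\DD\boldsymbol\Gamma^T)=\boldsymbol\Gamma F(\DD)\boldsymbol\Gamma^T$ whenever $\boldsymbol\Gamma$ is the matrix of a bijection between vertex sets;
\item \emph{stable}, if there is a nondecreasing $\omega:[0,\infty)\to[0,\infty)$, with $\omega(t)\to0$ as $t\to0$, such that
\[\norm{F(\DD)-F(\DD')}\leq\omega(\norm{\DD-\DD'})\]
for every $V$ and all Laplacians $\DD,\DD'$ on $V$.
\end{enumerate}
It is \emph{transferable with constant $L$} if it has all three properties with $\omega(t)=Lt$.
\end{definition}

A \emph{spectral filter} is a filter of the form $F(\DD)=g(\DD)$, defined by functional calculus from a function $g:[-1,1]\to\CC$ that does not depend on the graph. Spectral filters are componentwise and equivariant. By \cite{LIK}, those given by polynomials or by functions in the Cayley smoothness space are transferable.

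We stress that stability is required on all symmetric matrices of norm at most one, as it is proved for spectral filters in \cite{LIK}. Our auxiliary graphs have weights of both signs. For a filter defined only on graphs with nonnegative weights, our results apply to its stable extensions, if it has any.

\subsection{The gap between permutations and rotations}

Suppose that a componentwise filter were equivariant under all orthogonal matrices. We could then diagonalize $\DD$, view the diagonal matrix as a disjoint union of one-vertex graphs, and conclude that $F(\DD)=g(\DD)$ with $g(\l)=F((\l))$. Permutations form only a finite group, and on graphs of bounded size they give no such conclusion. The content of our results is that stability, when it is uniform in the size of the graph, forces the larger symmetry.

The mechanism is as follows. If a set of vertices is weakly coupled to the rest of a graph, then a stable componentwise filter acts on it almost as it would on a separate graph. We build one large graph with two families of weakly coupled sets, which overlap heavily. A random signal carried by the first family has almost the same covariance as a random signal carried by the second. The mean squared output of a linear operator depends only on the covariance of its input, so the filter cannot respond differently to the two families.

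\section{Main results}
\subsection{Characterization of spectral filters}

The simplest way to represent the same object at a higher resolution is to split each vertex into $k$ equal parts. Define the isometry $\mb R_k:\RR^V\to\RR^{V\times[k]}$ and the \emph{refinement} $\DD^{[k]}$ of $\DD$ by
\[(\mb R_kf)(x,j)=k^{-1/2}f(x),\qquad \DD^{[k]}=\mb R_k\DD\mb R_k^T.\]
The Laplacians $\DD$ and $\DD^{[k]}$ induce the same graphon operator. We call a filter \emph{refinement consistent} if $F(\DD^{[k]})\mb R_k=\mb R_kF(\DD)$ for all $\DD$ and $k$. This is compatibility with duplication in the sense of \cite{LMDV}.

\begin{theorem}
\label{thm:exact}
A graph filter $F$ is componentwise, equivariant, stable and refinement consistent if and only if there is a continuous function $g:[-1,1]\to\CC$ such that $F(\DD)=g(\DD)$ for every Laplacian $\DD$.
\end{theorem}

\subsection{Spectrality of transferable filters}

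Without refinement consistency, a filter can react to individual vertices. We measure the largest influence of a single vertex by
\[\delta(\DD)=\max_{x\in V}\norm{\DD e_x}.\]
For the normalized adjacency matrix of a simple graph with minimum degree $d$ we have $\norm{\DD e_x}^2=\sum_{y\sim x}(d_xd_y)^{-1}\leq1/d$, so $\delta(\DD)\leq d^{-1/2}$. Our main theorem says that this quantity controls the entire non-spectral part of a transferable filter.

\begin{theorem}
\label{thm:main}
There is a universal constant $C$ with the following property. For every graph filter $F$ that is transferable with constant $L$, there is a unique function $g:[-1,1]\to\CC$ such that
\begin{equation}
\label{eq:main}
\norm{F(\DD)-g(\DD)}\leq CL\,\delta(\DD)^{1/5}
\end{equation}
for every Laplacian $\DD$. The spectral filter $g(\DD)$ is itself transferable with constant $L$, and
\begin{equation}
\label{eq:response}
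g(\l)=\lim_{k\to\infty}\frac1k\,1_{[k]}^T\,F\Big(\frac{\l}{k}1_{[k]}1_{[k]}^T\Big)\,1_{[k]}.
\end{equation}
\end{theorem}

We call $g$ the \emph{response} of $F$. By (\ref{eq:response}), the action of $F$ on constant signals on complete graphs determines, up to the error (\ref{eq:main}), its action on all signals on all graphs. The proof gives $C=1100$, which we have not tried to optimize. The exponent $1/5$ cannot be raised above $1$ (see Section \ref{sec:examples}), and we do not know its best value.

Stability compares only graphs on the same vertex set. Nevertheless, it implies a transferability estimate between graphs of different sizes, of the kind proved for spectral filters in \cite{LHBBK}. It also implies spatial localization.

\begin{corollary}
\label{cor}
Let $F$ be transferable with constant $L$.
\begin{enumerate}
\item For all Laplacians $\DD$ on $V$ and $\DD'$ on $V'$, and every linear map $\mb T:\RR^V\to\RR^{V'}$,
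\[\norm{F(\DD')\mb T-\mb TF(\DD)}\leq L\norm{\DD'\mb T-\mb T\DD}+CL\norm{\mb T}\big(\delta(\DD)^{1/5}+\delta(\DD')^{1/5}\big).\]
\item For every $m\geq1$ there is a polynomial $p$ of degree at most $m$ such that, for every Laplacian $\DD$,
\[\norm{F(\DD)-p(\DD)}\leq C'L\big(m^{-1}+\delta(\DD)^{1/5}\big),\]
where $C'$ is a universal constant.
\end{enumerate}
\end{corollary}

\section{Examples}
\label{sec:examples}

\noindent
\emph{ConvNets.} Consider a network in which each layer applies transferable filters to the channels, sums the results, and applies a Lipschitz pointwise nonlinearity that vanishes at zero. Replace every filter by the spectral filter of its response. By Theorem \ref{thm:main} and induction on the layers, the output on a signal $f$ changes by $O(\delta(\DD)^{1/5}\norm f)$, with a constant that depends only on the network. By Corollary \ref{cor}, the network is thus approximated to any prescribed accuracy by one ChebNet of the same architecture, simultaneously on all normalized graphs of sufficiently large minimum degree.

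\smallskip\noindent
\emph{Motif filters.} Suppose that a filter averages over the neighbors, weighing each edge by the fraction of neighbors shared by its endpoints. On the complete graph $K_{d+1}$ it multiplies the constant signal by $1-1/d$, and on the complete bipartite graph $K_{d,d}$ it annihilates it. In both graphs the constant signal is an eigenvector of the normalized adjacency matrix with eigenvalue $1$. For any transferable filter with these two values, (\ref{eq:main}) gives $1-1/d\leq 2CLd^{-1/10}$. Hence no transferable filter behaves in this way for all $d$, however it is defined on the remaining graphs.

\smallskip\noindent
\emph{Non-spectral transferable filters.} The entrywise square $\DD\circ\DD$ is transferable with constant $2$, by Schur's inequality $\norm{\mb A\circ\mb B}\leq\norm{\mb A}\norm{\mb B}$. The diagonal matrix with entries $\norm{\DD e_x}$ is transferable with constant $1$. Its response is zero and its norm is exactly $\delta(\DD)$. Therefore the exponent in (\ref{eq:main}) cannot exceed $1$, and refinement consistency cannot be omitted from Theorem \ref{thm:exact}.

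\smallskip\noindent
\emph{Global and unstable filters.} Replacing a signal by its global mean is equivariant, stable and refinement consistent, but not spectral. Thus the componentwise property is needed in both theorems. The entrywise absolute value of $\DD$ is componentwise, equivariant and refinement consistent, and it is $1$-Lipschitz in the Frobenius norm. It is not spectral, so the use of the operator norm is essential too.

\section{Proof of Theorem \ref{thm:exact}}

In this section and the next, $F$ is componentwise, equivariant and stable with modulus $\omega$. The first two properties show that $F(\mb 0)=z\mb I$ on every vertex set, for one scalar $z$. Subtracting the spectral filter $z\mb I$, we may assume that $F(\mb 0)=\mb 0$, and hence that $\norm{F(\DD)}\leq\omega(1)$ for all $\DD$.

Define
\[F_k(\DD)=\mb R_k^TF(\DD^{[k]})\mb R_k.\]
The filter $F_k$ is componentwise, equivariant and stable with the same modulus. Moreover $F_1=F$ and $(F_k)_l=F_{kl}$. The permutations of $V\times[k]$ that preserve the first coordinate commute with $\DD^{[k]}$, and hence with $F(\DD^{[k]})$. So does their average $\mb R_k\mb R_k^T$, which gives
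\begin{equation}
\label{eq:lift}
F(\DD^{[k]})\mb R_k=\mb R_kF_k(\DD).
\end{equation}
In particular, $F$ is refinement consistent if and only if $F_k=F$ for all $k$.

We first formalize the notion of a weakly coupled subgraph.

\begin{definition}
Let $\DD$ be a Laplacian on $V$ and $\mb U$ a Laplacian on $X$. Let $S\subset X$, and let $\pi:S\to V$ be a map all of whose fibers have $k\geq1$ elements. The associated \emph{lift} is the isometry $\mb J:\RR^V\to\RR^X$ given by $\mb Jf=k^{-1/2}f\circ\pi$ on $S$ and $\mb Jf=0$ outside $S$. We call $S$ an \emph{$\e$-copy} of $\DD$ in $\mb U$, of multiplicity $k$, if
\[\norm{\mb U\mb I_S-\mb J\DD\mb J^T}\leq\e.\]
\end{definition}

\begin{lemma}
\label{lem:copy}
For an $\e$-copy as above, $\norm{F(\mb U)\mb J-\mb JF_k(\DD)}\leq\omega(2\e)$.
\end{lemma}
\begin{proof}
Identify $S$ with $V\times[k]$ so that $\pi$ is the first coordinate. Let $\mb U'$ be the direct sum of $\DD^{[k]}$ and the principal submatrix of $\mb U$ on $X\setminus S$. It is a Laplacian. The columns of $\mb U-\mb U'$ indexed by $S$ form a matrix of norm at most $\e$. The remaining columns vanish outside the rows indexed by $S$, so by symmetry they also form a matrix of norm at most $\e$. Hence $\norm{F(\mb U)-F(\mb U')}\leq\omega(2\e)$. Since $F$ is componentwise, (\ref{eq:lift}) gives $F(\mb U')\mb J=\mb JF_k(\DD)$.
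\end{proof}

The next lemma writes a given signal as a linear combination of indicators, in such a way that all linear combinations are nearly constant on each of the sets.

\begin{lemma}
\label{lem:gadget}
Let $\phi\in\RR^V$ be a unit vector proportional to an integer vector, and let $\e>0$. There are a finite set $X$, a subset $T=V\times[n]$ of $X$ with lift $\mb J:\RR^V\to\RR^X$, and a finite family of nonempty sets $S_i\subset X$, $i\in I$, with the following properties. Put $u_i=\abs{S_i}^{-1/2}1_{S_i}$ and $\psi=\mb J\phi$. Let $\mb P$ be the orthogonal projection onto $\cH=\operatorname{span}\{u_i\}$, and $\mb Q$ the orthogonal projection onto $\cH+\mb J\RR^V$. Then $\psi\in\cH$, and
\begin{equation}
\label{eq:gadget}
\norm{\mb P\mb I_T-\psi\psi^T}\leq\e,\qquad \norm{\mb Q\mb I_{S_i}-u_iu_i^T}\leq\e\quad(i\in I).
\end{equation}
\end{lemma}
\begin{proof}
Let $c\in\ZZ^V$ be a nonzero multiple of $\phi$. Add two symbols to form $V_*=V\sqcup\{+,-\}$, and extend $c$ by $c_+=1$ and $c_-=-1$. The hyperplane $c^\perp\subset\RR^{V_*}$ has a basis $\mathcal M$ of nonnegative integer vectors, namely
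\[e_++e_-\qquad\text{and}\qquad e_a+\max(c_a,0)\,e_-+\max(-c_a,0)\,e_+\quad(a\in V).\]
Let $K$ be the largest sum of the entries of a vector in $\mathcal M$. Let $n\geq2K$ and $I=V_*\times[n]$. Implied constants below depend only on $c$.

Draw a random subset $y\subset I$ as follows. Choose $m\in\mathcal M$ uniformly, and then choose, independently for each $a\in V_*$, a uniformly random subset of $\{a\}\times[n]$ with $m_a$ elements. All probabilities are rational. Hence there is a finite list $Y$ of subsets of $I$, with repetitions, whose uniform distribution is the law of $y$. By repeating the list we may assume that $\abs Y\geq n^2$. Regarding the entries of the list as distinct points, set
\[X=T\sqcup Y,\qquad S_i=(\{i\}\cap T)\sqcup\{y\in Y: i\in y\}.\]
Every $a\in V_*$ has $m_a\geq1$ for some $m\in\mathcal M$, so each $S_i$ is nonempty.

For $\alpha\in\RR^I$ let $h_\alpha=\sum_i\alpha_i1_{S_i}$. Its value at $i\in T$ is $\alpha_i$, and its value at $y\in Y$ is $\sum_{i\in y}\alpha_i$. The choice $\alpha_{(a,j)}=c_a$ gives a vector that vanishes on $Y$ and is a nonzero multiple of $\psi$. Thus $\psi\in\cH$. Let $\bar\alpha_a$ and $v_a$ be the mean and the variance of $\alpha$ on $\{a\}\times[n]$. Subtracting a multiple of the preceding choice of $\alpha$, we can write every unit vector $h\in\cH+\mb J\RR^V$ as
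\[h=h_\alpha+\mb Jf,\qquad\bar\alpha\perp c,\]
and we can take $f\in\RR\phi$ if $h\in\cH$.

The formula for the variance of sampling without replacement gives
\[\frac1{\abs Y}\sum_{y\in Y}h(y)^2=\frac1{\abs{\mathcal M}}\sum_{m\in\mathcal M}\Big(\ip m{\bar\alpha}^2+\sum_{a\in V_*}\frac{m_a(n-m_a)}{n-1}v_a\Big).\]
The coefficient of $v_a$ is at least $1/2$ when $m_a\geq1$, and $\bar\alpha$ lies in the span of $\mathcal M$. So the right-hand side is at least $\kappa(\norm{\bar\alpha}^2+\sum_av_a)=\kappa\norm\alpha^2/n$, where $\kappa>0$ depends only on $c$. Since $\norm h=1$, we obtain
\begin{equation}
\label{eq:alpha}
\norm\alpha^2\leq\frac n{\kappa\abs Y}\leq\frac1{\kappa n},\qquad\norm f\leq1+\norm\alpha=O(1),
\end{equation}
where the bound on $f$ follows by restricting $h$ to $T$.

If $h\in\cH$, then $\mb I_Th$ is within $\norm\alpha$ of $\mb Jf\in\RR\psi$. Hence $\norm{(\mb I_T-\psi\psi^T)\mb P}=O(n^{-1/2})$. Now let $h\in\cH+\mb J\RR^V$. Each $y$ has at most $K$ elements, and two given distinct indices both belong to $y$ with probability at most $K^2/n^2$. By the Cauchy--Schwarz inequality and (\ref{eq:alpha}),
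\[\sum_{x\in S_i}(h(x)-\alpha_i)^2\leq\frac{\norm f^2}n+K\sum_{y\ni i}\ \sum_{j\in y\setminus\{i\}}\alpha_j^2\leq\frac{\norm f^2}n+\frac{K^3\abs Y}{n^2}\norm\alpha^2=O(1/n).\]
Hence $\norm{(\mb I_{S_i}-u_iu_i^T)\mb Q}=O(n^{-1/2})$. Transposing the two estimates, and using $\mb P\psi=\psi$ and $\mb Qu_i=u_i$, we get (\ref{eq:gadget}) for large $n$.
\end{proof}

The vector $\psi$ may have only a tiny weight in the covariance of a random $u_i$. We compensate for this by taking tensor powers, using a version of the convex split lemma of \cite{ADJ}. We write $\norm\cdot_1$ for the trace norm and $\norm\cdot_{\rm F}$ for the Frobenius norm.

\begin{lemma}
\label{lem:split}
Let $\rho$ be a real positive semidefinite matrix of trace one, and let $\psi$ be a unit vector in its range. Put
\[\tau_r=\frac1r\sum_{j=1}^r\rho^{\otimes(j-1)}\otimes\psi\psi^T\otimes\rho^{\otimes(r-j)}.\]
Then $\norm{\tau_r-\rho^{\otimes r}}_1\to0$ as $r\to\infty$.
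\end{lemma}
\begin{proof}
Let $\sigma=\rho^{1/2}$, so that $\norm\sigma_{\rm F}=1$. Since $\psi$ is in the range of $\sigma$, there is a matrix $\gamma$ with $\sigma\gamma=\psi\psi^T-\rho$. Then
\[\tau_r-\rho^{\otimes r}=\sigma^{\otimes r}\cdot\frac1r\sum_{j=1}^r\sigma^{\otimes(j-1)}\otimes\gamma\otimes\sigma^{\otimes(r-j)}.\]
The $r$ summands are orthogonal in the Frobenius inner product, because $\tr(\sigma\gamma)=0$. The inequality $\norm{\mb A\mb B}_1\leq\norm{\mb A}_{\rm F}\norm{\mb B}_{\rm F}$ now bounds the trace norm by $\norm\gamma_{\rm F}/\sqrt r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
A spectral filter is refinement consistent because $\DD^{[k]}\mb R_k=\mb R_k\DD$. For continuous $g$ it is stable, since $g$ is a uniform limit of polynomials and $\norm{\DD^l-\DD'^l}\leq l\norm{\DD-\DD'}$. This proves one direction.

Conversely, assume that $F_k=F$ for all $k$, and define the continuous function $g(\l)=F((\l))$. It suffices to show that $F(\DD)\phi=g(\l)\phi$ whenever $\phi$ is a real unit vector with $\DD\phi=\l\phi$. Rotations $\mb O$ arbitrarily close to the identity take $\phi$ to multiples of integer vectors, and $\mb O\phi$ is an eigenvector of $\mb O\DD\mb O^T$ with eigenvalue $\l$. By the continuity of $F$, we may therefore assume that $\phi$ is proportional to an integer vector.

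Fix $0<\e<1$ and apply Lemma \ref{lem:gadget}. Put
\[\mb B_0=\mb J(\DD-\l\phi\phi^T)\mb J^T,\qquad\mb B=(\mb I-\mb P)\mb B_0(\mb I-\mb P).\]
Both matrices have norm at most one. Since $\mb P\mb B_0=(\mb P\mb I_T-\psi\psi^T)\mb B_0$, we have $\norm{\mb P\mb B_0}\leq\e$, and so $\norm{\mb B-\mb B_0}\leq2\e$. Together with (\ref{eq:gadget}) this gives
\begin{equation}
\label{eq:onefactor}
\norm{(\l\mb P+\mb B)\mb I_T-\mb J\DD\mb J^T}\leq3\e.
\end{equation}
For $r\geq2$, define on the vertex set $X^r$ the matrix
\[\mb U=\l\mb P^{\otimes r}+\sum_{j=1}^r\mb P^{\otimes(j-1)}\otimes\mb B\otimes\mb P^{\otimes(r-j)}.\]
Its $r+1$ terms are symmetric, have norm at most one, and have mutually orthogonal ranges. So $\mb U$ is a Laplacian. As $\mb P\mb Q=\mb P$ and $\mb B\mb Q=\mb B$, it is unchanged when multiplied on the right by $\mb Q$ in any of the tensor factors.

The errors in (\ref{eq:gadget}) do not accumulate under tensor products. Indeed, $\mb Q\mb I_{S_i}$ and its transpose both fix $u_i$. Thus $\mb Q\mb I_{S_i}$ is block diagonal with respect to $\RR u_i\oplus u_i^\perp$, with one block equal to $1$ and the other of norm at most $\e$. A tensor product of such matrices has one block equal to $1$, and all its other blocks have norm at most $\e$. Therefore, for every $s\geq1$,
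\begin{equation}
\label{eq:tensor}
\norm{\mb Q^{\otimes s}\mb I_S-\Phi\Phi^T}\leq\e,\qquad\text{where } S=S_{i_1}\times\cdots\times S_{i_s},\quad\Phi=u_{i_1}\otimes\cdots\otimes u_{i_s}.
\end{equation}

We now find two families of copies in $\mb U$. Write $\mb A=F(\mb U)-g(\l)\mb I$. First take $s=r$. Since $\mb Pu_i=u_i$ and $\mb Bu_i=0$, we have $\mb U\Phi=\l\Phi$. Multiplying (\ref{eq:tensor}) by $\mb U$ gives $\norm{\mb U\mb I_S-\l\Phi\Phi^T}\leq\e$. So $S$ is an $\e$-copy of the one-vertex graph $(\l)$, and by Lemma \ref{lem:copy},
\begin{equation}
\label{eq:first}
\norm{\mb A\Phi}\leq\omega(2\e).
\end{equation}
Next take $s=r-1$ and consider the set $T\times S$, with the lift $\mb J'f=\mb Jf\otimes\Phi$. By (\ref{eq:tensor}), the matrix $\mb U\mb I_{T\times S}$ is within $\e$ of
\[\mb U(\mb I_T\otimes\Phi\Phi^T)=\big((\l\mb P+\mb B)\mb I_T\big)\otimes\Phi\Phi^T.\]
By (\ref{eq:onefactor}), the latter is within $3\e$ of $\mb J'\DD\mb J'^T$. So $T\times S$ is a $4\e$-copy of $\DD$, and by Lemma \ref{lem:copy},
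\begin{equation}
\label{eq:second}
\norm{F(\DD)\phi-g(\l)\phi}\leq\norm{\mb A\mb J'\phi}+\omega(8\e).
\end{equation}
The same holds when the factor $T$ is placed in any of the $r$ positions.

Let $\rho=\abs I^{-1}\sum_iu_iu_i^T$. Its range is $\cH$, which contains $\psi$. The average of $\norm{\mb A\Phi}^2$ over the first family is $\tr(\mb A^*\mb A\rho^{\otimes r})$. The average of $\norm{\mb A\mb J'\phi}^2$ over the second family, including the position of $T$, is $\tr(\mb A^*\mb A\tau_r)$. Since $\norm{\mb A}\leq2\omega(1)$ for every $r$, Lemma \ref{lem:split} shows that the two averages differ by at most $\e^2$ when $r$ is large. By (\ref{eq:first}), some member of the second family then satisfies $\norm{\mb A\mb J'\phi}\leq\omega(2\e)+\e$. Now (\ref{eq:second}) gives
\[\norm{F(\DD)\phi-g(\l)\phi}\leq\omega(2\e)+\e+\omega(8\e),\]
and we let $\e\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

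We now have $\omega(t)=Lt$ and $\norm{F(\DD)}\leq L$. We show that the filters $F_k$ converge along the powers of two, at a rate that does not depend on the size of the graph, and then apply Theorem \ref{thm:exact} to the limit. For this we need two families of copies of the same graph with different multiplicities. They come from the two families of linear spaces of rank one matrices.

Let $q$ be a prime power, and let $G=\FF_q^{2\times3}$ be the additive group of $2\times3$ matrices over the field with $q$ elements. A \emph{flat of the first kind} is a coset of a subgroup $\{M:a^TM=0\}$, with $a\in\FF_q^2\setminus\{0\}$. A \emph{flat of the second kind} is a coset of a subgroup $\{M:Mb=0\}$, with $b\in\FF_q^3\setminus\{0\}$. They have $q^3$ and $q^4$ elements, respectively. For a flat $S$ put $u_S=\abs S^{-1/2}1_S$. Fix a nontrivial additive character $\zeta$ of $\FF_q$. The vectors
\[\chi_\xi(M)=q^{-3}\zeta\big(\tr(\xi^TM)\big),\qquad\xi\in G,\]
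form an orthonormal basis of $\CC^G$.

\begin{lemma}
\label{lem:flats}
The flats have the following properties.
\begin{enumerate}
\item There is a real orthogonal projection $\mb P$ on $\RR^G$ with $\norm{\mb P\mb I_S-u_Su_S^T}\leq q^{-1/2}$ for every flat $S$.
\item For $i=1,2$, the average of $u_Su_S^T$ over the flats of the $i$-th kind is $\sum_\xi p_i(\xi)\chi_\xi\chi_\xi^*$, where the probability vectors $p_1,p_2$ satisfy $\sum_\xi\abs{p_1(\xi)-p_2(\xi)}\leq2q^{-2}$.
\item There is a partition of $G$ into $q^3$ sets $\cO_j$ of size $q^3$, each of which meets every flat of the first kind in one point and every flat of the second kind in $q$ points.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Omega\subset G$ be the set of matrices of rank at most one, and let $\mb P=\sum_{\xi\in\Omega}\chi_\xi\chi_\xi^*$. It is real because $\Omega=-\Omega$. Let the flat $S$ be a coset of $H$. The annihilator $H^\perp$ is $\{ab^T:b\in\FF_q^3\}$ for the first kind and $\{ab^T:a\in\FF_q^2\}$ for the second. In both cases $H^\perp\subset\Omega$.

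The vectors $\mb I_S\chi_\xi$ have squared norm $1/\abs{H^\perp}$. They are proportional for indices $\xi$ in the same coset of $H^\perp$, and orthogonal for indices in different cosets. Hence the eigenvalues of $\mb I_S\mb P\mb I_S$ on $\CC^S$ are the densities of $\Omega$ in the cosets of $H^\perp$. The coset $H^\perp$ itself gives the eigenvector $u_S$ with eigenvalue $1$, so $\mb Pu_S=u_S$. After a change of basis, any other coset consists of the matrices with one free row (first kind) or one free column (second kind), the remaining entries being fixed and not all zero. For the rank to be at most one, the free row or column must lie on a fixed line. The density is thus at most $1/q$. Therefore $\norm{\mb P(\mb I_S-u_Su_S^T)}^2\leq1/q$, which is the first claim.

The average of $u_Su_S^T$ over the cosets of $H$ equals the average of $\chi_\xi\chi_\xi^*$ over $\xi\in H^\perp$. Averaging also over $H$, we find that $p_1(0)=q^{-3}$ and $p_2(0)=q^{-2}$, and that both vectors spread their remaining mass uniformly over the matrices of rank one. This gives the second claim.

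For the third claim we use a maximum rank distance code \cite{Del}. Identify $\FF_q^3$ with the field $\FF_{q^3}$, and fix a surjective $\FF_q$-linear map $\theta:\FF_{q^3}\to\FF_q^2$. For $z\in\FF_{q^3}$, let $M_z\in G$ be the matrix of $b\mapsto\theta(zb)$. It has rank two if $z\neq0$. So for $a\neq0$ the linear map $z\mapsto a^TM_z$ is a bijection onto the row vectors of length three. For $b\neq0$, the map $z\mapsto M_zb=\theta(zb)$ is $q$-to-one onto $\FF_q^2$. We take the sets $\cO_j$ to be the cosets of the subgroup $\{M_z\}$.
\end{proof}

We also need the theorem of Marcus, Spielman and Srivastava, in the following form.

\begin{lemma}[{\cite[Corollary 1.5]{MSS}}]
\label{lem:MSS}
Let $(w_x)_{x\in V}$ be vectors in a finite-dimensional Hilbert space, with $\sum_xw_xw_x^*=\mb I$ and $\norm{w_x}\leq\eta$ for all $x$. For every $n\geq1$ there is a partition of $V$ into possibly empty sets $V_1,\ldots,V_n$ such that
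\[\Big\|\sum_{x\in V_j}w_xw_x^*\Big\|\leq\big(n^{-1/2}+\eta\big)^2,\qquad j=1,\ldots,n.\]
\end{lemma}

Combining the two lemmas, we can compare a graph with its refinement.

\begin{lemma}
\label{lem:step}
If $q$ is a prime power and $\delta(\DD)\leq q^{-5/2}$, then $\norm{F(\DD)-F_q(\DD)}\leq17Lq^{-1/2}$.
\end{lemma}
\begin{proof}
Put $\e=q^{-1/2}$. Let $\PP$ be the spectral projection of $\DD$ for the eigenvalues of modulus greater than $\e$. Then
\[\norm{\DD-\PP\DD\PP}\leq\e,\qquad\norm{\PP e_x}\leq\e^{-1}\norm{\DD e_x}\leq q^{-2}.\]
Apply Lemma \ref{lem:MSS} to the vectors $\PP e_x$ in the range of $\PP$, with $n=q^3$. (If $\PP=\mb 0$, take any partition.) We obtain a partition of $V$ with
\begin{equation}
\label{eq:paving}
q^{3/2}\norm{\PP\mb I_{V_j}}\leq1+\e,\qquad j=1,\ldots,q^3.
\end{equation}

Let $X=\bigcup_jV_j\times\cO_j\subset V\times G$, and let $\mb E:\RR^X\to\RR^V\otimes\RR^G$ be the extension by zero. With $\mb P$ from Lemma \ref{lem:flats}, define
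\[\mb Z=\frac{q^{3/2}}{1+\e}(\PP\otimes\mb I)\mb E,\qquad\mb U=\mb Z^T(\DD\otimes\mb P)\mb Z.\]
The matrix $\mb Z$ is block diagonal with respect to the coordinate $M\in G$. For $M\in\cO_j$, its block is $q^{3/2}(1+\e)^{-1}\PP$ restricted to $\RR^{V_j}$. By (\ref{eq:paving}) we have $\norm{\mb Z}\leq1$, so $\mb U$ is a Laplacian on $X$.

For $v\in\CC^G$ define $\mb J_v:\CC^V\to\CC^X$ by $(\mb J_vf)(x,M)=q^{3/2}f(x)v(M)$. For a flat $S$ let $\widetilde S=X\cap(V\times S)$. By the third part of Lemma \ref{lem:flats}, the fibers of the projection $\widetilde S\to V$ have $k=1$ element for the first kind and $k=q$ elements for the second. In both cases $k=\abs S/q^3$, so the associated lift is $\mb J_{u_S}$. Since $\mb Z\mb I_{\widetilde S}=(\mb I\otimes\mb I_S)\mb Z$, the first part of Lemma \ref{lem:flats} shows that $\mb U\mb I_{\widetilde S}=\mb Z^T(\DD\otimes\mb P\mb I_S)\mb Z$ is within $\e$ of
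\[\mb Z^T(\DD\otimes u_Su_S^T)\mb Z=(1+\e)^{-2}\,\mb J_{u_S}\PP\DD\PP\,\mb J_{u_S}^T.\]
As $1-(1+\e)^{-2}\leq2\e$, this is within $3\e$ of $\mb J_{u_S}\DD\mb J_{u_S}^T$. Thus $\widetilde S$ is a $4\e$-copy of $\DD$ of multiplicity $k$, and Lemma \ref{lem:copy} gives
\begin{equation}
\label{eq:compress}
\norm{\mb J_{u_S}^TF(\mb U)\mb J_{u_S}-F_k(\DD)}\leq8L\e.
\end{equation}

The matrix $\mb J_v^*F(\mb U)\mb J_v$ depends linearly on $vv^*$. Averaging (\ref{eq:compress}) over the flats of each kind, and using the second part of Lemma \ref{lem:flats}, we get
\[\norm{F(\DD)-F_q(\DD)}\leq16L\e+\sum_{\xi\in G}\abs{p_1(\xi)-p_2(\xi)}\,\big\|\mb J_{\chi_\xi}^*F(\mb U)\mb J_{\chi_\xi}\big\|.\]
Each $\mb J_{\chi_\xi}$ is an isometry, because $\abs{\chi_\xi}=q^{-3}$ everywhere and $\abs{\cO_j}=q^3$. The sum is therefore at most $2q^{-2}L\leq L\e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
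Fix a Laplacian $\DD$ and write $\delta=\delta(\DD)$. We claim that for every prime $p$ and every $k\geq1$,
\begin{equation}
\label{eq:prime}
\norm{F_k(\DD)-F_{kp}(\DD)}\leq34Lp\,\delta^{1/5}k^{-1/10}.
\end{equation}
If $\delta=0$, both sides vanish. Otherwise put $t=(k/\delta^2)^{1/5}$, so that the right-hand side is $34Lp\,t^{-1/2}$. If $t<p^2$ the claim is trivial, because the left-hand side is at most $2L$. So assume that $t\geq p^2$.

We have $\delta(\DD^{[l]})=\delta/\sqrt l$. Applying Lemma \ref{lem:step} to $\DD^{[l]}$ and multiplying by $\mb R_l^T$ and $\mb R_l$, we see that
\begin{equation}
\label{eq:jump}
\norm{F_l(\DD)-F_{lq}(\DD)}\leq17Lq^{-1/2}\qquad\text{for all } l\geq k\text{ and all prime powers } q\leq t.
\end{equation}
Choose a power $q$ of $p$ with $t/p^2<q\leq t/p$. Then $q>1$, and both $q$ and $pq$ are admissible in (\ref{eq:jump}). So both $F_k(\DD)$ and $F_{kp}(\DD)$ are within $17Lq^{-1/2}\leq17Lp\,t^{-1/2}$ of $F_{kpq}(\DD)$. This proves (\ref{eq:prime}).

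Take $p=2$ and sum (\ref{eq:prime}) over $k=1,2,4,\ldots$. The limit $F_\infty(\DD)=\lim_{j\to\infty}F_{2^j}(\DD)$ exists, and
\begin{equation}
\label{eq:limit}
\norm{F(\DD)-F_\infty(\DD)}\leq\frac{68}{1-2^{-1/10}}L\delta^{1/5}\leq1100L\delta^{1/5}.
\end{equation}
As a pointwise limit of filters that are transferable with constant $L$, the filter $F_\infty$ is transferable with constant $L$. For every prime $p$, (\ref{eq:prime}) gives
\[(F_\infty)_p(\DD)=\lim_{j\to\infty}F_{2^jp}(\DD)=F_\infty(\DD).\]
Factoring $k$ into primes, we get $(F_\infty)_k=F_\infty$ for all $k$, so $F_\infty$ is refinement consistent. By Theorem \ref{thm:exact} it is a spectral filter $g(\DD)$, and (\ref{eq:limit}) becomes (\ref{eq:main}).

Finally, the Laplacian $\frac\l k1_{[k]}1_{[k]}^T$ has $\delta\leq k^{-1/2}$, and the constant vector is an eigenvector of it with eigenvalue $\l$. Hence any function $g$ that satisfies (\ref{eq:main}) also satisfies (\ref{eq:response}). This proves uniqueness.
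\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $g$ be the response of $F$. For the first part put
\[\mb A=\begin{pmatrix}\DD'&\mb 0\\ \mb 0&\DD\end{pmatrix},\qquad\mb K=\begin{pmatrix}\mb 0&\mb T\\-\mb T^T&\mb 0\end{pmatrix}.\]
The matrices $e^{t\mb K}$ are orthogonal. Apply the stability of the spectral filter of $g$ to the Laplacians $\mb A$ and $e^{t\mb K}\mb Ae^{-t\mb K}$, divide by $t$, and let $t\to0$. This standard argument (see \cite{AP}) gives
\[\norm{g(\DD')\mb T-\mb Tg(\DD)}\leq\norm{\mb Kg(\mb A)-g(\mb A)\mb K}\leq L\norm{\mb K\mb A-\mb A\mb K}=L\norm{\DD'\mb T-\mb T\DD}.\]
It remains to apply (\ref{eq:main}) to $\DD$ and to $\DD'$.

For the second part, stability on one-vertex graphs shows that $g$ is $L$-Lipschitz on $[-1,1]$. By Jackson's theorem, some polynomial $p$ of degree at most $m$ satisfies $\sup_{[-1,1]}\abs{g-p}=O(L/m)$. Then $\norm{g(\DD)-p(\DD)}=O(L/m)$ for every Laplacian $\DD$, and the claim follows from (\ref{eq:main}).
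\end{proof}

\end{document}
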